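# A Parimutuel Call Auction with Truthful Limit Prices and Square-Root Seed Money

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convex parimutuel call auction of Peters, So and Ye uses starting orders, a seed that the organizer may lose, to make its state prices unique. We ask what it costs, in seed money and lost surplus, to make such an auction truthful. Each of $n$ risk-neutral participants has one divisible order for at most one unit. Claims and quantity limits are public, and limit prices are private.

For a market with $S\ge2$ states whose bid matrix has rank $r$, we construct a dominant-strategy truthful mechanism whose seed money and lost surplus are both $O(\sqrt{r\log S})$, for every $n$ and all limit prices. Conversely, for $2\le r\le S\le 2^r$, there are markets in which their sum is $\Omega(\sqrt{r\log(2S/r)})$ for every truthful mechanism. The worst-case cost of truthfulness is therefore $\Theta(\sqrt{r\log S})$ when $r^{1+\delta}\le S\le2^r$ for a fixed $\delta>0$. When arbitrary events are traded, its order lies between $\sqrt S$ and $\sqrt{S\log S}$. The seed can be removed at the expense of a factor $O(\log n)$ in lost surplus. In contrast, the fills of the original auction, with any fixed starting orders and any truthful payments, cost $\Omega(\sqrt n/\log n)$ in a two-state market.

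**Keywords:** Contingent Claim Markets, Parimutuel Mechanism, Call Auctions, Starting Orders, Truthfulness, Lewis Weights

## 1. INTRODUCTION

### 1.1 Background

In a parimutuel call auction, traders submit limit orders for claims on a future event, and the organizer pays the winning claims out of the premiums she collects. Orders need not offset each other in pairs, since any collection that covers the states evenly can be accepted.

Lange and Economides [14] proposed such an auction. Peters, So and Ye [21] showed that its prices solve a convex program, the Convex Parimutuel Call Auction Mechanism (CPCAM). Both models require the organizer to place a starting order on every state. In [21] these orders serve to select a unique price vector and are then driven to zero. That paper leaves open whether participants would bid truthfully.

We ask whether the organizer can instead spend her seed money on truthfulness, and how much she would need. Exact efficiency with no subsidy is impossible already for two traders [20], so we count both the seed and the surplus that is given up.

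One might expect the answer to grow with the number of orders. A truthful payment gives each filled order a discount comparable to its own price impact, and these discounts add up. Larger starting orders reduce the impact but put more money at risk. One might also expect the answer to be at least linear in the number of independent securities, since each can host its own bilateral trade. We show that both expectations are wrong.

### 1.2 Previous Work

Agrawal et al. [1] obtain myopically truthful sequential versions of the CPCAM and relate them to Hanson's market maker [11]. They bound the organizer's risk, but not the surplus lost relative to clearing the whole book at once.

With two states and unit orders, our market is a double auction, and McAfee's mechanism [18] loses at most one trade. Trade reduction has been extended to markets with further structure, such as classes of competing traders [9], single-commodity sellers [5], or a single recipe for a trade [10]. A parimutuel book need not have this structure, since every order may name a different event. Random halving [22] prices each half of a market from the other and so incurs a sampling error. Differentially private call auctions [7] are approximately truthful. Recent work also treats the deficits of exactly efficient trade [15] and Bayesian constant-factor guarantees [4].

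The closest general result we know is the potential mechanism of Dobzinski and Ovadia [8]. It is truthful and covers any cost function, even for multi-parameter bidders. Like the CPCAM and the exponential mechanism of Huang and Kannan [13], it maximizes reported value minus a fixed function of the allocation. Proposition 1 shows that such rules cannot have a cost independent of $n$. We know of no published mechanism for general contingent claims whose cost is independent of $n$ and polynomial in $S$.

Our construction borrows several ideas. The entropy term is Hanson's [11]. The widths over which orders are smoothed come from a regularized form of $\ell_1$ Lewis weights [6], used much as Lee and Sidford [16] use weights in linear programming. Financing truthfulness by a spread goes back to McAfee [18], and averaging over dyadic fees is standard in pricing [3].

### 1.3 Our Contribution

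All results concern one divisible order per risk-neutral participant, of size at most one, with only the limit price private.

- No fixed starting orders suffice. With truthful payments, the CPCAM fills cost $\Omega(\sqrt n/\log n)$ in a two-state market (Proposition 1).
- We give a truthful mechanism whose seed and lost surplus are each at most $1200\sqrt{r\ln S}$ (Theorem 1).
- The seed can be set to zero if the lost surplus may grow by a factor $O(\log n)$ (Theorem 2).
- For $2\le r\le S\le2^r$, some market with at most $S$ states and rank at most $r$ forces a total cost of $\Omega(\sqrt{r\log(2S/r)})$ (Theorem 3).

The mechanism computes a *width* for each order together with the state prices. The squared width bounds the order's price impact, and a spread proportional to it recovers the discount. The market is cleared with the spreads in place, so they create no imbalance. The difficulty is that every bid affects every spread. We show that this feedback is dominated by the curvature of the convex program that defines the widths.

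Section 2 gives the model. Section 3 presents the mechanism, Section 4 the lower bound, and Section 5 some applications. Section 6 discusses what remains open.

## 2. MODELS

There are $S\ge2$ states and $n\ge2$ participants. Participant $j$ wants up to $q_j$ units of a claim paying $a_{i,j}\in[0,1]$ in state $i$. The columns $a_j$ of $A$ are nonzero. Our lower bounds use only the $0/1$ claims of [21]. We assume $0<q_j\le1$; for quantity limits up to $Q$, the upper bounds are multiplied by $Q$.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $A,\ q$ | public claims and quantity limits |
| $r$ | rank of $A$ |
| $\pi_j\in[0,1]$ | private value per unit, reported as a limit price |
| $x_j\in[0,q_j],\ P_j$ | fill and payment |
| $p\in\Delta,\ c_j=p^Ta_j$ | state prices in the simplex, and price of claim $j$ |
| $e$ | all-ones vector |

The *surplus* of a fill is the CPCAM objective without its logarithmic term:
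$$W(x;\pi)=\pi^Tx-\max_i(Ax)_i .$$
It is the participants' gain plus the organizer's worst-case profit. By linear programming duality, for every $\pi\in\mathbb R^n$,
$$W^*(\pi):=\max_{0\le x\le q}W(x;\pi)=\min_{p\in\Delta}\sum_jq_j(\pi_j-p^Ta_j)^+ .\tag{1}$$

A mechanism maps $\pi\in[0,1]^n$ measurably to fills and payments. It is *truthful* if, whatever the others report, reporting the true value maximizes $\pi_jx_j-P_j$, and this maximum is nonnegative. Its two costs are
$$\mathrm{loss}=\sup_\pi\big(W^*(\pi)-W(x(\pi);\pi)\big),\qquad \mathrm{seed}=\sup_\pi\Big(\max_i(Ax(\pi))_i-\sum_jP_j(\pi)\Big)^+ .$$

We use Myerson's characterization [19]. If each $x_j$ is nondecreasing in $\pi_j$, then the *threshold payments*
$$P_j=\pi_jx_j(\pi)-\int_0^{\pi_j}x_j(\tau,\pi_{-j})\,d\tau\tag{2}$$
make the mechanism truthful. Conversely, a truthful mechanism charges at most (2).

### The CPCAM with Truthful Payments

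For starting orders $\theta$, the CPCAM fills maximize $\pi^Tx-G(x)$, where
$$G(x)=\min_M\Big\{M-\sum_i\theta_i\ln(M-(Ax)_i)\Big\}.$$
No choice of $\theta$, or indeed of $G$, gives a bounded cost.

**PROPOSITION 1.** *Consider two states and $n=2N$ unit orders, $N$ on each state. Suppose a truthful mechanism always chooses fills maximizing $\pi^Tx-G(x)$, where $G:[0,1]^n\to\mathbb R\cup\{+\infty\}$ does not depend on $\pi$. Then*
$$2\,\mathrm{loss}\cdot\ln n+\mathrm{seed}\ \ge\ \sqrt n/7-2 .$$

PROOF. Let $\Phi(\pi)$ be the maximum value. It is convex, with subgradient $x(\pi)$. For a set $T$ of orders, let $\pi^{(T)}$ be its indicator vector, and let $n_1,n_2$ count its orders on the two states. Put $\mu_T=\min(n_1,n_2)=W^*(\pi^{(T)})$ and $\psi(T)=\Phi(\pi^{(T)})-\Phi(e/2)$.

At the profile $e/2+t(\pi^{(T)}-e/2)$, let $x$ be the fill, and put $\gamma=(\pi^{(T)}-e/2)^Tx$ and $\iota=|(Ax)_1-(Ax)_2|/2$. The surplus is $t\gamma-\iota$ and the optimum is at least $t\mu_T$. Hence $t\gamma-\iota\ge t\mu_T-\mathrm{loss}$. Also $\gamma-\iota=W(x;\pi^{(T)})\le\mu_T$. It follows that
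$$-\mathrm{loss}/t\le\gamma-\mu_T\le\mathrm{loss}/(1-t).$$
Since $|\gamma-\mu_T|\le n$ and $\psi(T)=\int_0^1\gamma\,dt$, we obtain $|\psi(T)-\mu_T|\le\eta:=1+\mathrm{loss}\cdot\ln n$.

By (2), participant $j\in T$ gains at least $\psi(T)-\psi(T\setminus j)$ at $\pi^{(T)}$. These gains total at most $\mu_T+\mathrm{seed}$. Include each order in $T$ independently with probability $t$, and let $\bar\psi(t)=\mathbb E\psi(T)$. Then
$$t\bar\psi'(t)=\mathbb E\sum_{j\in T}\big(\psi(T)-\psi(T\setminus j)\big)\le tN+\mathrm{seed},$$
so $\bar\psi(1)-\bar\psi(\frac12)\le N/2+\mathrm{seed}$.

On the other hand, $\bar\psi(1)\ge N-\eta$ and $\bar\psi(\frac12)\le N/2-\frac12\mathbb E|n_1-n_2|+\eta$. At $t=\frac12$, the variable $2(n_1-n_2)$ is a sum of $n$ independent signs. Its mean absolute value is at least $\sqrt{n/3}$, by Hölder's inequality and its fourth moment. Thus $2\eta+\mathrm{seed}\ge\sqrt{n/48}$. ∎

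## 3. TRUTHFUL PARIMUTUEL CALL AUCTION MECHANISM (TPCAM)

Throughout this section, let
$$\beta=400\sqrt{\frac{\ln S}{r}},\qquad b=400\sqrt{\frac r{\ln S}},\qquad \bar\sigma=\sqrt{\frac\beta b}=\frac\beta{400},\qquad L=b\ln S+2\beta r=1200\sqrt{r\ln S}.$$
We will prove the following.

**THEOREM 1.** *Every market of Section 2 has a deterministic truthful mechanism with $\mathrm{loss}\le L$ and $\mathrm{seed}\le L$.*

### 3.1 A Convex Program for Prices and Widths

We first smooth the limit orders. Let $\xi$ have distribution function $F$ and density $F'(z)=\frac34(1-z^2)^+$. Let $h(z)=\frac3{16}\big((1-z^2)^+\big)^2$, so that $h'=-zF'$. For a margin $m$ and a width $\sigma>0$, put $z=m/\sigma$ and
$$g(m,\sigma)=\mathbb E(m+\sigma\xi)^+=mF(z)+\sigma h(z).$$
This function is convex and $C^2$, with $g_m=F(z)$ and $g_\sigma=h(z)$. Its second differential is $F'(z)(dm-z\,d\sigma)^2/\sigma$. By Jensen's inequality, $g\ge m^+$. Direct calculation gives
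$$h\le\tfrac3{16},\qquad h\le\tfrac14F',\qquad |h'|\le\tfrac38,\qquad F(z)\le3h(z)\ \text{ for }z\le0,\qquad\int_{-1}^0hF'=\tfrac9{140}.\tag{3}$$

Write $a_j=U\alpha_j$, where $U$ is an $S\times r$ matrix of rank $r$ with rows $u_i^T$. Let $\Gamma(p)=U^T\mathrm{Diag}(p)\,U$. Given a vector $v\in\mathbb R^n$ of limit prices, we minimize
$$\Psi_v(p,B)=\sum_jq_j\,g\big(v_j-p^Ta_j,\ \|B\alpha_j\|\big)+R(p,B),\tag{4}$$
where
$$R(p,B)=b\sum_ip_i\ln p_i+\frac b2\,\mathrm{tr}\big(B\,\Gamma(p)^{-1}B\big)-\beta\ln\det B .$$
The variables are $p\in\Delta$ with $\Gamma(p)\succ0$ and a symmetric $r\times r$ matrix $B\succ0$. At the minimizer, set
$$\Lambda=B^2,\qquad \sigma_j=\|B\alpha_j\|,\qquad z_j=\frac{v_j-c_j}{\sigma_j},\qquad x_j=q_jF(z_j),\qquad h_j=h(z_j),\qquad w_j=\frac{q_jh_j}{\sigma_j}.$$

**LEMMA 1.** *The minimizer is unique, has $p>0$, and is a $C^1$ function of $v$. It satisfies*
$$\beta\Lambda^{-1}=\sum_jw_j\alpha_j\alpha_j^T+b\,\Gamma(p)^{-1},\tag{5}$$
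$$(Ax)_i+\frac{\theta_i}{p_i}-b\ln p_i=M\qquad(1\le i\le S),\tag{6}$$
*for some $M$ and some $\theta\ge0$. Moreover,*
$$\sigma_j\le\bar\sigma,\qquad\sum_jq_j\sigma_jh_j+2\sum_i\theta_i=\beta r,\qquad\max_i(Ax)_i\le c^Tx+b\ln S+\sum_i\theta_i .\tag{7}$$

Apart from its entropy term, (6) is the self-funding equation of [14, 21]. The starting orders $\theta$ are now determined by the book.

PROOF. The order terms are convex because $g$ is convex and nondecreasing in $\sigma$. The trace term is convex because $y^T\Gamma^{-1}y$ is jointly convex in $(y,\Gamma)$. The entropy and determinant terms make the Hessian in $(p,B)$ positive definite wherever $p>0$.

Since $\Gamma(p)\preceq U^TU$, the eigenvalues of $B$ are bounded away from $0$ and $\infty$ on any sublevel set. Hence $\Gamma(p)^{-1}$ is bounded there too, and sublevel sets are compact. The slope of $p_i\ln p_i$ at zero forces $p>0$ at the minimizer. The implicit function theorem gives the $C^1$ dependence.

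The objective depends on $B$ only through $\Lambda$, and stationarity in $\Lambda$ is (5). Writing $\Gamma=\Gamma(p)$, stationarity in $p$ is (6), with
$$\theta_i=\tfrac b2\,p_i\,u_i^T\Gamma^{-1}\Lambda\Gamma^{-1}u_i,\qquad\text{so that}\qquad\sum_i\theta_i=\tfrac b2\,\mathrm{tr}(\Gamma^{-1}\Lambda).$$
By (5), $\Lambda\preceq(\beta/b)\Gamma$, so $\sigma_j^2\le(\beta/b)\sum_ip_ia_{i,j}^2\le\bar\sigma^2$. Multiplying (5) by $\Lambda$ and taking traces gives the identity in (7). Finally, (6) gives $(Ax)_i\le M$, and averaging (6) with weights $p_i$ gives $M\le c^Tx+\sum_i\theta_i+b\ln S$. ∎

### 3.2 Spreads and Price Impact

For a constant $k\in[0,200]$, define the *spread* of order $j$ by
$$f_j(v)=\frac k\beta\,\sigma_j^2\,h_j .$$
The TPCAM uses $k=200$. Given the reports $\pi$, it does the following.

1. Find shaded limit prices $v$ satisfying $v+f(v)=\pi$.
2. Announce the state prices $p$ and the fills $x$ that (4) assigns to $v$.
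3. Charge the threshold payments (2).

Step 1 makes the fill rule different in kind from those of Proposition 1. The next lemma shows that it is well defined and monotone, and it bounds the effect of a bid on its own price and width.

**LEMMA 2.** *For $0\le k\le200$, the map $v\mapsto v+f(v)$ is a $C^1$ diffeomorphism of $\mathbb R^n$. As a function of $\pi\in\mathbb R^n$, the fill $x_j$ is nondecreasing in $\pi_j$. If two profiles differ only in $\pi_j$, and tildes mark the quantities at the second, then*
$$0.9\,\sigma_j^2\le\tilde\sigma_j^2\le1.1\,\sigma_j^2,\qquad|\tilde c_j-c_j|+|\tilde\sigma_j-\sigma_j|\le\frac{20\,\sigma_j^2}\beta\,|\tilde x_j-x_j| .\tag{8}$$

PROOF. Fix $v$ and a direction $dv$. Let $dp,dB,dx,\dots$ denote the resulting derivatives of the solution, and put $d\pi=dv+df$.

For invertible $T$, replacing $(U,\alpha_l,\Lambda)$ by $(UT^{-1},T\alpha_l,T^{-T}\Lambda T^{-1})$ changes the objective only by a constant and preserves $p$, $\sigma$ and $x$. We may therefore assume that $B=I$ at $v$. Then $\sigma_l=\|\alpha_l\|$ and $|d\sigma_l|\le\|dB\,\alpha_l\|$. By (5),
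$$|d\sigma_l|\le\sigma_l\|dB\|_F,\qquad\sum_lw_l\,(d\sigma_l)^2\le\beta\|dB\|_F^2 .\tag{9}$$
Define
$$\omega_l=\frac{q_lF'(z_l)}{\sigma_l}\ge4w_l,\qquad\zeta_l=\sigma_l\,dz_l=dv_l-dc_l-z_l\,d\sigma_l,\qquad\kappa_l=\frac{k\sigma_l}\beta\le\frac12 .$$
Then
$$dx_l=\omega_l\zeta_l,\qquad df_l=\kappa_l\big(2h_l\,d\sigma_l+h'(z_l)\,\zeta_l\big).\tag{10}$$

*Curvature.* View $\Psi$ as a function of $(v,p,B)$, and note that $x=\nabla_v\Psi$. The derivative of the stationarity conditions in $(p,B)$ vanishes along $(dv,dp,dB)$. Hence the second differential of $\Psi$ in this direction equals $dx^Tdv$. Discarding the nonnegative contributions from the curvature of the norms and from the trace term gives
$$\mathcal E:=\sum_l\omega_l\zeta_l^2+b\sum_i\frac{(dp_i)^2}{p_i}+\beta\|dB\|_F^2\ \le\ dx^Tdv .\tag{11}$$

*Feedback through the spreads.* By (3), $\omega_lh_l^2=w_lF'(z_l)h_l\le\frac9{64}w_l$. Therefore
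$$|dx_l\,df_l|\le\omega_lh_l|\zeta_l|\,|d\sigma_l|+\tfrac3{16}\omega_l\zeta_l^2\le\tfrac7{16}\omega_l\zeta_l^2+\tfrac9{64}w_l(d\sigma_l)^2 .$$
Together with (9), this shows that for every set $J$ of orders,
$$\sum_{l\in J}|dx_l\,df_l|\le\frac12\Big(\sum_{l\in J}\omega_l\zeta_l^2+\beta\|dB\|_F^2\Big).\tag{12}$$
Combining (11) and (12) yields $0\le\mathcal E\le2\,dx^Td\pi$.

If $d\pi=0$, then $dp=0$, $dB=0$, and $F'(z_l)\zeta_l=0$ for all $l$. By (10), $df=0$, and so $dv=0$. Thus $v\mapsto v+f(v)$ has a nonsingular derivative everywhere. It is proper because $f$ is bounded. By Hadamard's theorem, a proper $C^1$ local diffeomorphism of $\mathbb R^n$ is a diffeomorphism. Taking $d\pi$ supported on coordinate $j$ gives $dx_j\,d\pi_j\ge0$, which is the monotonicity.

*Own price impact.* Keep $d\pi$ supported on $j$, so that $dv_l=-df_l$ for $l\ne j$. Let $\mathcal E_j=\mathcal E-\omega_j\zeta_j^2$. We have $dv_j=\zeta_j+dc_j+z_j\,d\sigma_j$, and $dx_j=0$ unless $|z_j|<1$. Apply (11), and then (12) with $J=\{l:l\ne j\}$, to obtain
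$$\mathcal E_j\le2\,|dx_j|\,\big(|dc_j|+|d\sigma_j|\big).\tag{13}$$

Let $y=U^Tdp$, so that $dc_l=\alpha_l^Ty$. If $l\ne j$ and $w_l>0$, then $|z_l|<1$, and (10) gives
$$|dc_l|=\big|(1+\kappa_lh'(z_l))\zeta_l+(z_l+2\kappa_lh_l)\,d\sigma_l\big|\le\tfrac{19}{16}\big(|\zeta_l|+|d\sigma_l|\big).$$
Consequently $(dc_l)^2\le2\big(4\zeta_l^2+(d\sigma_l)^2\big)$, and
$$w_l(dc_l)^2\le2\big(\omega_l\zeta_l^2+w_l(d\sigma_l)^2\big).$$
For order $j$ itself, $w_j(dc_j)^2\le q_jh_j\sigma_j\|y\|^2\le\frac\beta2\|y\|^2$.

The matrix $\mathrm{Diag}(p)^{1/2}U\Gamma^{-1}U^T\mathrm{Diag}(p)^{1/2}$ is an orthogonal projection, so $y^T\Gamma^{-1}y\le\sum_i(dp_i)^2/p_i$. Now (5) and (9) give
$$\beta\|y\|^2=\sum_lw_l(dc_l)^2+b\,y^T\Gamma^{-1}y\le\tfrac\beta2\|y\|^2+2\mathcal E_j .$$
With $\rho=\sqrt{\mathcal E_j/\beta}$, we conclude that $|dc_j|\le2\sigma_j\rho$ and $|d\sigma_j|\le\sigma_j\rho$. Substituting in (13) gives $\rho\le6\sigma_j|dx_j|/\beta$. Hence
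$$|d\sigma_j|\le\frac{6\sigma_j^2}\beta|dx_j|,\qquad|dc_j|\le\frac{12\sigma_j^2}\beta|dx_j| .$$

As $\pi_j$ varies, $x_j$ is monotone with range in $[0,1]$. So $1/\sigma_j$ changes by at most $6/\beta$, while $1/\sigma_j\ge400/\beta$. This gives the first part of (8). Integrating the last display then gives the second. ∎

The TPCAM satisfies the price consistency requirement of [21] up to the widths. Indeed, $\pi_j-c_j=\sigma_j(z_j+\kappa_jh_j)$, and $z\mapsto z+\kappa_jh(z)$ is increasing and fixes $\pm1$. Order $j$ is therefore filled completely if $\pi_j\ge c_j+\sigma_j$ and rejected if $\pi_j\le c_j-\sigma_j$.

### 3.3 Seed Money and Surplus

Let $k=200$. The fill $x_j$ vanishes when $\pi_j\le-\bar\sigma$. For $\pi\in\mathbb R^n$ we may thus define
$$\underline P_j(\pi)=\pi_jx_j(\pi)-\int_{-\infty}^{\pi_j}x_j(\tau,\pi_{-j})\,d\tau=\int_{-\infty}^{\pi_j}\tau\,dx_j(\tau,\pi_{-j}).$$
On $[0,1]^n$, the threshold payment is at least $\underline P_j$. We show next that the spread recovers the discount due to price impact.

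**LEMMA 3.** *For every $\pi\in\mathbb R^n$, we have $\underline P_j\ge c_jx_j-2q_j\sigma_jh_j$.*

PROOF. Drop the index $j$, and let tildes mark quantities at a report $\tau\le\pi_j$. Wherever the fill is increasing, $|\tilde z|<1$, so (8) gives
$$\tau=\tilde c+\tilde\sigma\tilde z+\frac{200}\beta\tilde\sigma^2h(\tilde z)\ \ge\ c+\sigma\tilde z-\frac{20\sigma^2}\beta(x-\tilde x)+\frac{180\sigma^2}\beta h(\tilde z).$$
Integrate against $d\tilde x=qF'(\tilde z)\,d\tilde z$ and use $h'=-zF'$:
$$\underline P\ \ge\ cx-q\sigma h(z)-\frac{10\sigma^2x^2}\beta+\frac{180\,q\sigma^2}\beta\int_{-\infty}^zhF' .$$
If $z\ge0$, the last term exceeds the one before it, since $x^2\le q$ and $180\cdot\frac9{140}>10$. If $z<0$, then $x\le3qh(z)$ by (3), so $10\sigma^2x^2/\beta\le\sigma x/40\le q\sigma h(z)$. ∎

PROOF OF THEOREM 1. Truthfulness follows from Lemma 2 and (2). We prove that, for every $\pi\in\mathbb R^n$,
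$$\max_i(Ax)_i-\sum_j\underline P_j\le L,\qquad W^*(\pi)-W(x;\pi)\le L .\tag{14}$$

By Lemma 3 and (7), the first quantity is at most
$$b\ln S+\sum_i\theta_i+2\sum_jq_j\sigma_jh_j\le b\ln S+2\beta r=L .$$

For the second, let $m_j=\pi_j-c_j$. By (1) and (7),
$$W^*(\pi)-W(x;\pi)\le\sum_jq_j\big(m_j^+-m_jF(z_j)\big)+b\ln S+\sum_i\theta_i .$$
The function $m\mapsto m^+-mF(z_j)$ is $1$-Lipschitz. At $m=\sigma_jz_j$ it is at most $\sigma_jh_j$, because $g\ge m^+$. Since $m_j-\sigma_jz_j=\kappa_j\sigma_jh_j$, the $j$-th summand is at most $2q_j\sigma_jh_j$. The total is again at most $L$. ∎

### 3.4 Elimination of the Seed Money

The organizer can raise the seed from the participants by charging a fee on a small share of every order. The share must shrink as the surplus grows, and no participant may influence his own share. We therefore need an estimate of $W^*$ that changes little, in total, when orders are removed one at a time.

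Let $\ell=\lceil\log_2n\rceil$ and $Z(\pi)=\min\Psi_\pi-\min R$. Let $Z_{-j}$ be the value of $Z$ when $\pi_j$ is replaced by $-\bar\sigma$. This value does not depend on the report of $j$.

**LEMMA 4.** *For $\pi\in[0,1]^n$,*
$$W^*\le Z\le W^*+L\ell,\qquad0\le Z-Z_{-j}\le L,\qquad\sum_j(Z-Z_{-j})\le2Z+L .$$

PROOF. We use (4) with $v=\pi$, which is the case $k=0$ of Lemma 2. Write $g_j=g(\pi_j-c_j,\sigma_j)$ at the minimizer. Then $Z\ge\sum_jq_jg_j\ge W^*$ by (1).

If $v_j=-\bar\sigma$, then $z_j\le-1$, so the term of order $j$ vanishes together with its gradient. In particular, the solution $(p^\circ,B^\circ)$ at $v=-\bar\sigma e$ minimizes $R$ and has widths at most $\bar\sigma$. Let $p^*$ attain the minimum in (1), and evaluate $\Psi_\pi$ at
$$p=(1-1/n)p^*+p^\circ/n,\qquad B=B^\circ/n .$$
The order terms total at most $W^*+1+\bar\sigma$. Since $\Gamma(p)\succeq\Gamma(p^\circ)/n$, the trace term is no larger than at $(p^\circ,B^\circ)$. Hence
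$$Z\le W^*+1+\bar\sigma+b\ln S+\beta r\ln n\le W^*+L\ell ,$$
where we used $b\ln S=\beta r=L/3$, $\bar\sigma\le L/1200$ and $L>900$.

Let tildes mark the solution defining $Z_{-j}$. Evaluating $\Psi_\pi$ there, and noting that $\Psi_v$ is nondecreasing in $v$, gives
$$0\le Z-Z_{-j}\le q_j\,g(\pi_j-\tilde c_j,\tilde\sigma_j)\le1+\bar\sigma\le L .$$
The function $g$ is $1$-Lipschitz in each argument, so (8) also gives $Z-Z_{-j}\le q_jg_j+\sigma_jx_j/20$. If $z_j\ge0$, then $g_j\ge3\sigma_j/16$. If $z_j<0$, then $x_j\le3q_jh_j$. In both cases $Z-Z_{-j}\le2q_jg_j+q_j\sigma_jh_j$. Summing over $j$ and using (7) completes the proof. ∎

**THEOREM 2.** *Every market of Section 2 has a deterministic truthful mechanism with $\mathrm{seed}=0$ and $\mathrm{loss}\le12L\lceil\log_2n\rceil$.*

PROOF. Let $x^0(\pi)$ be the TPCAM fill, and let
$$x^1(\pi)=\frac1\ell\sum_{s=1}^\ell x^0(\pi-2^{-s}e).$$
Put $H=6L\ell$ and $\varepsilon_j=H/\max(H,Z_{-j})$. The new fill rule is
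$$x_j=\mathbf 1[W^*(\pi)\ge2H]\,\big((1-\varepsilon_j)x_j^0+\varepsilon_jx_j^1\big).$$
It is nondecreasing in $\pi_j$, and we charge threshold payments. If $W^*<2H$, nothing is traded or paid, and the loss is below $12L\ell$.

Suppose that $W^*\ge2H$. The indicator can only raise the payments (2), so each payment is at least the $\varepsilon_j$-mixture of the payments under $x^0$ and $x^1$.

Fix a state $i$. For a fill rule with threshold payments, define its *profit* as $\sum_j(P_j-a_{i,j}x_j)$ and its *gain* as $\sum_j(\pi_j-a_{i,j})x_j$. Every summand lies in $[-1,1]$, and the gain is at least the profit. By (14), $x^0$ has profit at least $-L$ and gain at least $W^*-L$.

For a fee $\phi=2^{-s}$, let $x^\phi=x^0(\pi-\phi e)$. Its threshold payments are at least $\phi x_j^\phi+\underline P_j(\pi-\phi e)$, so its profit is at least $\phi\,e^Tx^\phi-L$. By (14),
$$\phi\,e^Tx^\phi=W(x^\phi;\pi-\phi e)-W(x^\phi;\pi-2\phi e)\ge W^*(\pi-\phi e)-W^*(\pi-2\phi e)-L .$$
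These differences telescope. Since $W^*(\pi-e)=0$ and $W^*(\pi-2^{-\ell}e)\ge W^*-1$, the profit of $x^1$ is at least $(W^*-1)/\ell-2L$. Its gain is at least $-L$.

Let $\varepsilon=H/Z$. By Lemma 4, $Z_{-j}\ge Z/2\ge H$, and
$$\sum_j|\varepsilon_j-\varepsilon|=\sum_j\frac{H(Z-Z_{-j})}{Z\,Z_{-j}}\le\frac{2H(2Z+L)}{Z^2}\le3 .$$
Replacing every $\varepsilon_j$ by $\varepsilon$ therefore changes the profit and gain of the mixture by at most $6\le L$.

Also $Z\le W^*+L\ell\le2(W^*-1)$. The profit is thus at least
$$\frac{\varepsilon(W^*-1)}\ell-3L\ge\frac H{2\ell}-3L=0 .$$
Since $\varepsilon W^*\le H$, the gain is at least $(1-\varepsilon)W^*-2L\ge W^*-8L\ell$. Both bounds hold in every state. ∎

## 4. A LOWER BOUND

We now embed many bilateral trades in few states, in such a way that the organizer cannot cheaply leave them unbalanced. The following geometric fact is a form of a result of Litvak et al. [17]. We include a short proof.

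**LEMMA 5.** *There is an absolute constant $C_0\ge4$ with the following property. For positive integers $K,t$ and $d=Kt$, some set $X\subseteq\{\pm1\}^d$ of size at most $C_0^{\,t}d$ satisfies*
$$\max_{\chi\in X}\chi^Ty\ge\frac{\|y\|_1}{2\sqrt K}\qquad\text{for all }y\in\mathbb R^d .$$

PROOF. Split the coordinates into $t$ blocks of size $K$, and choose $\chi$ uniformly. Let $\chi',y'$ be the restrictions to one block. Since $\mathbb E(\chi'^Ty')^4\le3\|y'\|_2^4$, the Paley–Zygmund inequality and symmetry show that
$$\chi'^Ty'\ge\|y'\|_2/2\ge\|y'\|_1/(2\sqrt K)$$
with probability at least $3/32$. The blocks are independent, so the halfspace $\{\chi:\chi^Ty\ge\|y\|_1/(2\sqrt K)\}$ has probability at least $\epsilon=(3/32)^t$.

The $\epsilon$-net theorem [12] states that, for a distribution on $\mathbb R^d$ and $\epsilon\le1/2$, some set of $O((d/\epsilon)\ln(1/\epsilon))$ points of its support meets every halfspace of probability at least $\epsilon$. Take $X$ to be such a set. ∎

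**THEOREM 3.** *There is an absolute constant $c_0>0$ such that the following holds. Whenever $2\le r\le S\le2^r$, there is a market with unit orders, $0/1$ claims, at most $S$ states and rank at most $r$, in which every truthful mechanism satisfies*
$$\mathrm{loss}+\mathrm{seed}\ \ge\ c_0\sqrt{r\ln(2S/r)} .$$

PROOF. Take the set $X$ of Lemma 5 as the state space. For each $l\le d$, create one order on the event $\chi_l=1$ and one on its complement, with fills $x_l$ and $x_l'$. The rank is at most $d+1$. With $\lambda=1/(4\sqrt K)$, Lemma 5 gives
$$\max_i(Ax)_i\ge\sum_l\Big(\frac{x_l+x_l'}2+\lambda|x_l-x_l'|\Big)=\sum_l\Big((\tfrac12-\lambda)(x_l+x_l')+2\lambda\max(x_l,x_l')\Big).$$

We follow the argument of Myerson and Satterthwaite [20]. Give the two orders of pair $l$ the values $\frac12-\lambda+2\lambda\nu_l$ and $\frac12-\lambda+2\lambda\nu_l'$, where all the $\nu$'s are independent and uniform on $[0,1]$. Filling the profitable pairs shows that
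$$\mathbb EW^*\ge2\lambda d\;\mathbb E(\nu+\nu'-1)^+=2\lambda d/6 .$$

By (2) and integration by parts, an order with value $\pi_j$ and parameter $\nu$ pays at most $\mathbb E[(\pi_j-2\lambda(1-\nu))x_j]$ on average. Hence the expected surplus plus the organizer's expected worst-case profit is at most
$$2\lambda\sum_l\mathbb E\big[(3\nu_l-1)x_l+(3\nu_l'-1)x_l'-2\max(x_l,x_l')\big]\le2\lambda d\;\mathbb E(3\nu+3\nu'-4)^+=2\lambda d\cdot\tfrac4{27}.$$
The same quantity is at least $\mathbb EW^*-\mathrm{loss}-\mathrm{seed}$. Therefore
$$\mathrm{loss}+\mathrm{seed}\ge\frac{2\lambda d}{54}=\frac{\sqrt{dt}}{108}.$$

It remains to choose $K$ and $t$.

- If $S\ge C_0r$, take $t=\lfloor\log_{C_0}(S/r)\rfloor$ and $K=\lfloor(r-1)/t\rfloor$. Here $1\le t\le r/2$, so $r/4\le d\le r-1$ and $|X|\le S$.
- If $S<C_0r$, take $t=1$ and $K=\max(1,\lfloor r/C_0\rfloor)$. Then $d+1\le r$ and $|X|\le S$, since $|X|\le2$ when $d=1$.

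In both cases, $dt$ is at least a constant multiple of $r\ln(2S/r)$. ∎

If $S\ge r^{1+\delta}$, then $\ln(2S/r)\ge\frac\delta{1+\delta}\ln S$. In that range Theorems 1 and 3 agree up to a factor depending only on $\delta$.

## 5. SAMPLE APPLICATIONS

Table 2 evaluates Theorem 1 for several bidding languages. None of the bounds depends on the number of orders.

**Table 2: Seed Money and Lost Surplus of the TPCAM**

| Claims traded | States | Rank | Bound |
|---|---|---|---|
| Arbitrary events | $S$ | $\le S$ | $O(\sqrt{S\log S})$ |
| Yes or no on one of $m$ binary events | $2^m$ | $\le m+1$ | $O(m)$ |
| Parlays on two of $m$ binary events | $2^m$ | $O(m^2)$ | $O(m^{3/2})$ |
| Position bets on a ranking of $m$ candidates (cf. [2]) | $m!$ | $\le m^2$ | $O(m^{3/2}\sqrt{\log m})$ |

The first row is the setting of [21], where Theorem 3 gives $\Omega(\sqrt S)$. The second row is tight: the proof of Theorem 3, with $X=\{\pm1\}^m$ and $\lambda=\frac12$, gives $m/54$.

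## 6. DISCUSSION

A seed of order $\sqrt{S\log S}$ buys exact truthfulness in limit prices, with a loss of surplus of the same order, however large the book is. Proposition 1 shows that this cannot be achieved by retuning the starting orders of the CPCAM. The TPCAM achieves it by letting the starting orders and the spreads respond to the book.

Several questions remain. For arbitrary events, our bounds differ by a factor $\sqrt{\log S}$. We do not know whether the factor $\log n$ in Theorem 2 is needed. The constant $1200$ is not optimized, and it is too large to be useful in small markets. The mechanisms are defined by exact solutions of smooth equations, and we have not analyzed the cost of computing them or the effect of rounding on incentives. Finally, our proofs use the assumption that each participant controls a single limit price. It would be interesting to know whether the square-root bound survives when participants submit several orders or misreport their quantities.
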